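# The smallest variance of the largest eigenvalues of inhomogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson and Meyer fit stochastic block models to the mean and variance of the largest adjacency eigenvalues of a set of graphs. Their models cannot produce a variance below a threshold that is linear in the mean. We determine how far other kernels can lower this threshold. Edges are independent with probabilities $\omega_nf(i/n,j/n)$, where $n^{-2/3}\ll\omega_n\ll1$ and $f$ is a fixed piecewise Lipschitz kernel of finite rank with $\|f\|_1\le1$. Suppose that the $k$-th largest eigenvalue $\theta\in(0,1]$ of the kernel is simple. We prove that the least asymptotic variance of the $k$-th adjacency eigenvalue is, up to universal constants,
$$\omega_n\min_{m\in\{1,3,\dots,2k-1\}}m^2\,\theta^{2-1/m}.$$
For fixed $k$ the optimal exponent is therefore $2-1/(2k-1)$. We also find the sharp constants when $k$ is unrestricted and $\theta\to0$, when the kernel is positive semidefinite, and when repeated eigenvalues are allowed.

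## 1. Introduction.

A generative model for graph-valued data should reproduce both the location and the spread of a sample. When graphs are compared through their largest adjacency eigenvalues, this means matching the means and variances of those eigenvalues. Variance is easy to add by randomizing the parameters of a model. It is harder to remove, because the independent edges that create an eigenvalue also make it fluctuate.

Ferguson and Meyer [1] meet this obstacle in their random parameter stochastic block model. Let $\bar\lambda_k$ be the mean of the $k$-th eigenvalue and $s_k$ the relative size of the corresponding community. Their model, which has weakly connected communities, needs a sample variance of at least
$$\frac{2\bar\lambda_k}{ns_k}. \tag{1}$$
Data below this threshold form their *small variance regime*. The same threshold limits the bandwidth of their kernel density estimator and creates a critical sample size. They argue, without proof, that the obstacle persists for general inhomogeneous Erdős–Rényi models: the variance should be unable to vanish while the mean stays fixed [1, Section 8.3].

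We settle this question for fixed kernels of finite rank, in the density range of [1], one eigenvalue at a time. At a given edge density there is a positive lower limit to the variance. For $k\ge2$ it can be far below (1), and its order depends on the position $k$ of the eigenvalue in the spectrum.

The argument has two parts. (i) When communities are arranged along a path, vertices where an eigenfunction is large can be joined only to vertices where it is small, which suppresses the fluctuations. (ii) Any such suppression forces further eigenvalues above the one considered, and only $k-1$ are available.

## 2. State of the Art.

Füredi and Komlós [3] found the Gaussian fluctuations of the largest eigenvalue of an Erdős–Rényi graph. Tang [4] treated dense block models, including indefinite ones. Chakrabarty, Chakraborty and Hazra [2] obtained the limiting covariance for the simple eigenvalues of positive semidefinite kernels of finite rank. Later work covers random vertex positions [11] and directed graphs [12]. For deformed Wigner matrices, repeated outliers fluctuate like the eigenvalues of a small random matrix [5].

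These results compute the fluctuations of a given model. We are not aware of earlier work that minimizes them over models. The closest statement is the threshold (1), which [1] derives from [2]. Chanpuriya, Musco, Sotiropoulos and Tsourakakis [6] prove a different limitation of independent edges, concerning counts of triangles and other subgraphs.

Several of our ingredients are known. The expansion in Appendix B follows the method of [2, 3, 4]. We include it because we need indefinite kernels, repeated eigenvalues and convergence of second moments. Reading the position of an eigenvalue of a weighted path from the signs of its eigenvector goes back to Fiedler [7]. The alternation of weak and strong links in our construction resembles the Su–Schrieffer–Heeger chain [8].

## 3. Main Contributions.

The main result, Theorem 1, gives the least variance of a simple eigenvalue up to universal constants, for every $k$ and every $\theta\in(0,1]$. For $k=1,2,3,\dots$ the exponents are $1,\frac53,\frac95,\dots$, whereas (1) has exponent $1$ throughout. They are attained by block models with $2k-1$ communities of equal size.

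Three further results identify the source of the gain. When $k$ is free, the least variance has order $\theta^2\log^2(1/\theta)$ as $\theta\to0$, with an explicit constant (Theorem 2). For simple eigenvalues of positive semidefinite kernels, only the factor $1/s_k$ in (1) can be removed (Theorem 3). For $k\ge2$, eigenvalues of high multiplicity reach the exponent $2$, which no kernel can improve (Theorem 4).

## 4. Notations.

The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. We write $\|\cdot\|$ for the operator norm of a matrix, the Euclidean norm of a vector and the norm of $L^2[0,1]$. Logarithms are natural.

### 4.1. Kernel probability measures

**Definition 1.** A *kernel* is a nonnegative function on $[0,1]^2$ given by a finite sum
$$f(x,y)=\sum_a\theta_a\,r_a(x)r_a(y).$$
Here $\theta_1\ge\theta_2\ge\cdots$ are nonzero real numbers, and the $r_a$ are orthonormal and piecewise Lipschitz with finitely many pieces. The integral operator of $f$ is $L_f$. The kernel is *positive semidefinite* if all $\theta_a$ are positive.

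Every stochastic block model has such a kernel. Throughout, $f$ is fixed while $n\to\infty$, and
$$n^{-2/3}\ll\omega_n\ll1.$$
The matrix $A$ is the adjacency matrix of the simple graph in which the pairs $i<j$ are joined independently with probabilities $\omega_nf(i/n,j/n)$. These probabilities are at most $1$ for large $n$. The expected edge density is $(1+o(1))\omega_n\|f\|_1$.

### 4.2. The variance of an eigenvalue

When $\theta_k$ is simple, let
$$v_k(f)=\iint r_k(x)^2r_k(y)^2f(x,y)\,dx\,dy .$$

**Lemma 1.** If $\theta_k>0$, then $\mathbb E\lambda_k(A)=n\omega_n\theta_k+O(1)$. If $\theta_k$ is also simple, then
$$\frac{\operatorname{Var}\lambda_k(A)}{2\omega_n}\longrightarrow v_k(f).$$

*Proof.* See Appendix B.

Variances are thus measured in units of $2\omega_n$. In these units the threshold (1) is $\theta_k/s_k$.

**Definition 2.** For $k\ge1$ and $0<\theta\le1$, let
$$\Phi_k(\theta)=\inf\{v_k(f):\ \|f\|_1\le1,\ \theta_k=\theta\text{ is simple}\}.$$

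The bound on $\|f\|_1$ says that the edge density is asymptotically at most $\omega_n$. The other eigenvalues are not prescribed.

## 5. The smallest feasible variance

Define
$$\Psi_k(\theta)=\min_{m\in\{1,3,\dots,2k-1\}}m^2\,\theta^{2-1/m}.$$

**Theorem 1.** There is a universal constant $C$ such that, for all $k\ge1$ and $0<\theta\le1$,
$$C^{-1}\Psi_k(\theta)\le\Phi_k(\theta)\le C\,\Psi_k(\theta).$$
In particular, for fixed $k$, $\Phi_k(\theta)$ has order $\theta^{2-1/(2k-1)}$.

Moreover, let $m=2k-1$ and $3\theta\le2^{-m}$. Then there is a block model with $m$ communities of equal size such that $\theta_k=\theta$ is simple,
$$\sup_x\int f(x,y)\,dy\le1,\qquad\text{and}\qquad v_k(f)\le8m^2\theta^{2-1/m}.$$

*Proof.* Appendix C contains the construction and Appendix E the lower bound. For the latter we truncate the eigenfunction at $2k-1$ levels. If the variance is too small, the truncations produce $k-1$ eigenvalues above $\theta$, and the nonnegativity of $f$ forces one more.

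The next theorem lets the position of the eigenvalue vary. Let
$$\tau=\max_{u>0}\frac{u}{\cosh u}=0.6627\ldots,$$
which is the Laplace limit constant.

**Theorem 2.** As $\theta\to0$,
$$\inf_{k\ge1}\Phi_k(\theta)=\big(\tau^{-2}+o(1)\big)\,\theta^2\log^2(1/\theta).$$

*Proof.* See Appendices C and D.

These gains require kernels with negative eigenvalues.

**Theorem 3.** Let $\theta_k>0$ be simple. If $k=1$, or if $f$ is positive semidefinite, then $v_k(f)\ge\theta_k$. When Definition 2 is restricted to positive semidefinite kernels, the infimum equals $\theta$ for every $k$.

*Proof.* See Appendix D.

Simplicity is assumed in [1]. It is automatic when the mean of $\lambda_k$ is separated from those of its neighbors on the scale $n\omega_n$. Without it the fluctuations need not be Gaussian, and the answer changes.

**Theorem 4.** For every kernel and every $\theta_k>0$, of any multiplicity,
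$$\liminf_{n\to\infty}\frac{\operatorname{Var}\lambda_k(A)}{2\omega_n}\ge\frac{\theta_k^2}{\|f\|_1}.$$
Conversely, let $k\ge2$, $0<\theta<1$ and $\eta>0$. There is a positive semidefinite block kernel with $\|f\|_1=1$ and $\theta_k=\theta$ for which this ratio converges to a limit smaller than $\theta^2+\eta$.

*Proof.* See Appendix B.

## 6. Consequences for density estimation

### 6.1. Regimes of variance

The table lists the least asymptotic variance, in units of $2\omega_n$, when $\|f\|_1\le1$ and $\theta_k=\theta\in(0,1)$.

| Class of models | Least variance |
|---|---|
| Weakly connected communities [1] | $\theta/s_k$, to first order |
| Positive semidefinite, $\theta_k$ simple | $\theta$ |
| $\theta_k$ simple, $k$ fixed | order $\theta^{2-1/(2k-1)}$ |
| $\theta_k$ simple, $k$ free, $\theta\to0$ | $(\tau^{-2}+o(1))\,\theta^2\log^2(1/\theta)$ |
| Any multiplicity, $k\ge2$ | $\theta^2$ |

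For our kernels, the claim in [1] is therefore correct once the density is bounded. For $k=1$ no density bound is needed, by Theorem 4 and the inequality $\|f\|_1\le\theta_1$.

For $k\ge2$ the density bound is necessary. Multiply the block kernel of Theorem 1 by $1/\theta$. Its $k$-th eigenvalue becomes $1$, while $v_k\le8m^2\theta^{1-1/m}$, which tends to $0$ with $\theta$.

Random parameters do not improve the exponent. Let $J$ be a fixed distribution on uniformly bounded kernels, each with $\|f\|_1\le1$ and a simple eigenvalue $\theta_k\in(0,1]$. Lemma 1, Theorem 1, Fatou's lemma and Jensen's inequality give
$$\liminf_{n\to\infty}\frac{\mathbb E_J\operatorname{Var}(\lambda_k(A)\mid f)}{2\omega_n}\ge C^{-1}\big(\mathbb E_J\theta_k\big)^{2-1/(2k-1)}.$$
The total variance is at least this expected conditional variance.

### 6.2. The critical sample size

For data with variance $\sigma^2$, the rule used in [1] asks for a squared bandwidth $(4/(3N))^{2/5}\sigma^2$ at sample size $N$. A component with variance $2\omega_nv$ meets this requirement only for
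$$N\le\frac43\Big(\frac{\sigma^2}{2\omega_nv}\Big)^{5/2}.$$
Fix $k$ and $s_k$, and replace variances by their large $n$ limits as in [1]. An optimal kernel with a simple $k$-th eigenvalue then multiplies the critical sample size for that eigenvalue by a factor of order $\theta^{-5(k-1)/(2k-1)}$.

### 6.3. An example with three communities

Take three communities of equal size, and let $f$ have the values
$$\begin{pmatrix}0&g&0\\ g&0&1\\ 0&1&g\end{pmatrix}.$$
The characteristic polynomial is $x^3-gx^2-(1+g^2)x+g^3$. As $g\to0$, its middle root is asymptotic to $g^3$, and the entries of an eigenvector are asymptotic to $1$, $g^2$ and $-g$. Hence
$$\theta_2\sim g^3/3,\qquad v_2(f)\sim3g^5 .$$
With $s_2=1/3$, the threshold of [1] is asymptotic to $g^3$. For small $g$, this ordinary block model lies deep inside the small variance regime.

## 7. Conclusions

For fixed kernels of finite rank and bounded density, independent edges impose a lower limit on the variance of each large eigenvalue. For a simple eigenvalue, the order of that limit is governed by the number of eigenvalues above it. Fitting data well below the threshold of [1] with a simple eigenvalue requires an indefinite kernel.

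All statements take $n\to\infty$ first, and we make no claim about kernels that change with $n$. Two questions remain open. One is the sharp constant in Theorem 1 for fixed $k\ge2$. The other is the set of feasible covariance matrices when the means of all the leading eigenvalues are prescribed together.

# Appendix

Appendix A states the results that we quote. Appendix B passes from graphs to kernels. Appendix C constructs the extremal models. Appendix D proves the lower bounds that do not involve $k$, and Appendix E proves the lower bound in Theorem 1.

## Appendix A. Classical results

We use two facts about symmetric matrices [13]. Weyl's inequality states that $|\lambda_i(X)-\lambda_i(X')|\le\|X-X'\|$. Haynsworth's formula states that the inertia of a matrix is the sum of the inertias of an invertible principal block and of its Schur complement.

**Theorem A.1** (Lei and Rinaldo [9, Theorem 5.2]). Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $D/n$, where $D\ge\log n$. There is a universal constant $C_0$ such that $\|A-\mathbb EA\|\le C_0\sqrt D$ with probability at least $1-n^{-5}$.

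**Theorem A.2** (a special case of Erdős, Yau and Yin [10, Theorem 2.2]). Let $Z_M$ be a real symmetric $M\times M$ matrix whose entries on and above the diagonal are independent centered Gaussian variables. Suppose that they have a fixed variance $\sigma^2>0$ off the diagonal and a fixed positive variance on it. For fixed $i$, $\lambda_i(Z_M)-2\sigma\sqrt M\to0$ in probability as $M\to\infty$.

## Appendix B. Proofs of Lemma 1 and Theorem 4

Write $\omega=\omega_n$, $d=n\omega$ and $W=A-\mathbb EA$. Implied constants in this appendix may depend on $f$. Let $\theta>0$ be an eigenvalue of $L_f$ that occupies the positions $k_0+1,\dots,k_0+M$.

Let $\hat V$ have the columns $n^{-1/2}(r_a(i/n))_{i\le n}$. Since the $r_a$ are piecewise Lipschitz, $\hat V^T\hat V=I+O(1/n)$. Thus $V=\hat V(\hat V^T\hat V)^{-1/2}$ has orthonormal columns, with entries $n^{-1/2}(r_a(i/n)+O(1/n))$. The matrix $P=d\,V\operatorname{diag}(\theta_a)V^T$ satisfies $\|P-\mathbb EA\|=O(\omega)$.

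Let $U$ consist of the $M$ columns of $V$ that belong to $\theta$, and put
$$B_n=\frac{U^T\,\mathbb E[W^2]\,U}{d\theta}=O(1).$$

**Lemma 2.** For $1\le i\le M$,
$$\lambda_{k_0+i}(A)=d\theta+\lambda_i(B_n+U^TWU)+\eta_n,\qquad\mathbb E\eta_n^2=o(\omega).$$

*Proof.* We first show that, for columns $u,u'$ of $V$,
$$\mathbb E(u^TWu')^2=O(\omega),\quad\operatorname{Var}(u^TW^2u')=O(d^2/n),\quad\mathbb E(u^TW^3u')^2=O(d^2). \tag{2}$$
Expand each quantity over pairs of walks of length $j=1,2,3$ respectively. A pair contributes only if each of its edges is used at least twice. It then has $e\le j$ distinct edges and contributes $O(n^{-2}\omega^e)$.

Pairs with connected union have at most $e+1$ vertices, so together they contribute $O(d^j/n)$. Vertex-disjoint pairs contribute nothing for $j=1$, and nothing to a variance. For $j=3$, each walk of a contributing disjoint pair uses a single edge, and such pairs contribute $O(d^2)$. This proves (2).

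Let $\lambda=\lambda_{k_0+i}(P+W)$, which differs from $\lambda_{k_0+i}(A)$ by $O(\omega)$. We work on the event $\|W\|=O(\sqrt d)$ of Theorem A.1, where $\lambda=d\theta+O(\sqrt d)$. For large $n$, the compression of $\lambda I-P-W$ to the orthogonal complement of the columns of $U$ is invertible and has exactly $k_0$ negative eigenvalues. Its inverse $R$, extended by zero, has norm $O(1/d)$. Haynsworth's formula gives
$$\lambda-d\theta=\lambda_i\big(U^TWU+U^TWRWU\big). \tag{3}$$
In particular $|\lambda-d\theta|\le Y+O(1)$, where $Y=\|V^TWV\|$.

The corresponding inverse for $d\theta I-P$ is $R_0=(d\theta)^{-1}(I+V\Gamma V^T)$, with $\Gamma$ a fixed diagonal matrix. The Neumann series yields
$$R=R_0+R_0WR_0+O\big((1+Y)/d^2\big).$$
After multiplying by $U^TW$ and $WU$, every term containing $\Gamma$ has a factor $U^TWV$ or its transpose. Since $Y=O(\sqrt d)$, we obtain
$$U^TWRWU=\frac{U^TW^2U}{d\theta}+\frac{U^TW^3U}{(d\theta)^2}+O\Big(\frac1d+\frac Y{\sqrt d}\Big).$$
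Outside the event, $\eta_n=O(n)$. Now (2), (3) and Weyl's inequality give
$$\mathbb E\eta_n^2=O\big(\omega^2+n^{-1}+d^{-2}+\omega/d\big).$$
This is $o(\omega)$ because $n^{-2/3}\ll\omega\ll1$. ∎

**Step 1: the Gaussian limit.** Relabel the eigenfunctions of $\theta$ as $r_1,\dots,r_M$. The entries of $\omega^{-1/2}U^TWU$ are sums of independent centered terms of size $O(1/(n\sqrt\omega))$. By Lindeberg's theorem, this matrix converges in distribution to a centered symmetric Gaussian matrix $Z$. The covariances are Riemann sums and converge to
$$\operatorname{Cov}(Z_{ab},Z_{a'b'})=\iint r_a(x)r_b(y)\big[r_{a'}(x)r_{b'}(y)+r_{b'}(x)r_{a'}(y)\big]f(x,y)\,dx\,dy. \tag{4}$$
Convergence in distribution, together with convergence of second moments, provides a coupling under which the convergence holds in $L^2$. By Lemma 2 and Weyl's inequality,
$$\omega^{-1}\operatorname{Var}\lambda_{k_0+i}(A)=\operatorname{Var}\lambda_i(\omega^{-1/2}B_n+Z)+o(1). \tag{5}$$
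For $M=1$ the right side tends to $2v_{k_0+1}(f)$. The estimate of the mean follows directly from Lemma 2. This proves Lemma 1.

**Step 2: the lower bound in Theorem 4.** The same central limit theorem applies jointly with $\mathbf 1^TW\mathbf 1/(n\sqrt\omega)$. Its limit $\xi$ satisfies
$$\operatorname{Var}\xi=2\|f\|_1,\qquad\operatorname{Cov}(Z_{ab},\xi)=2\theta\delta_{ab}.$$
Therefore $Z=(\theta/\|f\|_1)\,\xi I+Z'$, where $Z'$ is independent of $\xi$. For every deterministic symmetric matrix $B$,
$$\operatorname{Var}\lambda_i(B+Z)=\frac{2\theta^2}{\|f\|_1}+\operatorname{Var}\lambda_i(B+Z'). \tag{6}$$
Together with (5), this proves the lower bound.

**Step 3: sharpness.** Let $M\ge k$, let $r_1,\dots,r_M$ be Rademacher functions, and set
$$f(x,y)=\prod_{a=1}^M\big(1+\theta\,r_a(x)r_a(y)\big).$$
This is a block kernel with $\|f\|_1=1$. Its eigenvalues are $\theta^j$, with multiplicities $\binom Mj$. Thus $\theta_2=\dots=\theta_{M+1}=\theta$.

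The matrix $\mathbb E[W^2]$ is diagonal, with entries $d-d\omega(1+\theta^2)^M+O(\omega)$. Hence $B_n$ is a scalar matrix up to $O(1/n)$. By (5) and (6),
$$\frac{\operatorname{Var}\lambda_k(A)}{2\omega}\longrightarrow\theta^2+\frac12\operatorname{Var}\lambda_{k-1}(Z').$$
Formula (4) shows that the entries of $Z'$ on and above the diagonal are independent. Their variances are $2-2\theta^2$ on the diagonal and $1+\theta^2$ off it.

By Theorem A.2, the difference between $\lambda_{k-1}(Z')$ and its median tends to $0$ in probability as $M\to\infty$. This eigenvalue is a $2$-Lipschitz function of standard Gaussian variables, so the difference has uniformly sub-Gaussian tails. Consequently $\operatorname{Var}\lambda_{k-1}(Z')\to0$. Taking $M$ large completes the proof of Theorem 4. ∎

## Appendix C. Block models on a path

Let $m$ be odd and $0<q<1$. Define $y_1,\dots,y_{m+1}$ by
$$y_{2a+1}=(-1)^aq^a,\qquad y_{2a}=(-1)^{a-1}q^{m-a}.$$
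Then $y_{m+1}=y_m$, and $|y_1|,\dots,|y_m|$ is a rearrangement of $1,q,\dots,q^{m-1}$. Also
$$y_iy_{i+1}=q^{m-1}\ \ (i\text{ odd}),\qquad y_iy_{i+1}=-q^m\ \ (i\text{ even}).$$

Partition $[0,1]$ into intervals $S_1,\dots,S_m$ of positive lengths $s_1,\dots,s_m$ such that
$$\sigma:=\sum_{i=2}^ms_iy_i^2<s_1.$$
Put $S_{m+1}=S_m$ and $s_{m+1}=s_m$. Define $F_0=0$ and $F_i=s_iy_i^2-F_{i-1}$. Then
$$\big|(-1)^{i-1}F_i-s_1\big|\le\sigma\qquad(1\le i\le m), \tag{7}$$
so $F_i$ has the sign of $y_iy_{i+1}$. For $1\le i\le m$, let
$$f=\frac{\theta F_i}{s_is_{i+1}y_iy_{i+1}}>0\quad\text{on }S_i\times S_{i+1}\text{ and }S_{i+1}\times S_i,$$
and let $f=0$ elsewhere. The communities form a path, and only the last one has internal edges.

**Lemma 3.** Let $k=(m+1)/2$. For this kernel, $\theta_k=\theta$ is simple, and
$$v_k(f)=\frac{\theta}{(s_1+\sigma)^2}\Big(2\sum_{i<m}F_iy_iy_{i+1}+F_my_m^2\Big),\qquad\|f\|_1=\theta\Big(2\sum_{i<m}\frac{F_i}{y_iy_{i+1}}+\frac{F_m}{y_m^2}\Big).$$

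*Proof.* The operator $L_f$ vanishes on the orthogonal complement of the functions that are constant on each $S_i$. Let $g$ equal $t_iy_i$ on $S_i$. Using $s_iy_i^2=F_{i-1}+F_i$, we find
$$\|g\|^2-\theta^{-1}\langle g,L_fg\rangle=\sum_{i<m}F_i\,(t_i-t_{i+1})^2.$$
Exactly $k-1$ of these coefficients are negative, and none is zero. Hence $k-1$ eigenvalues exceed $\theta$, and the eigenspace of $\theta$ consists of the functions with $t_1=\dots=t_m$. The formulas follow by substitution. ∎

**Step 1: equal communities.** Assume $3\theta\le2^{-m}$. Take $s_i=1/m$ and $q=(3\theta)^{1/m}\le1/2$. Then $\sigma\le1/(3m)$, and (7) gives $|F_i|\le4/(3m)$. Therefore
$$\sup_x\int f(x,y)\,dy\le\tfrac83\theta q^{-m}<1,\qquad v_k(f)\le\tfrac83m^2\theta q^{m-1}\le8m^2\theta^{2-1/m}.$$
This is the last assertion of Theorem 1.

**Step 2: increasing the index.** Let $f$ be any kernel allowed in the definition of $\Phi_k(\theta)$. Compress it into $[0,1-\delta]^2$ by forming
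$$\frac1{1-\delta}\,f\Big(\frac x{1-\delta},\frac y{1-\delta}\Big).$$
Add an isolated community of length $\delta/2$ with value $4\theta/\delta$, and let the kernel vanish elsewhere. The new $L^1$ norm is at most $1-\delta+\theta\delta\le1$. The only new nonzero eigenvalue is $2\theta$, and the variance functional of $\theta$ is multiplied by $1/(1-\delta)$. Letting $\delta\to0$ gives
$$\Phi_{k+1}(\theta)\le\Phi_k(\theta). \tag{8}$$
This operation preserves positive semidefiniteness.

**Step 3: the upper bound in Theorem 1.** Let $m$ attain the minimum in $\Psi_k(\theta)$. There are three cases.

- If $3\theta\le2^{-m}$, then Step 1 and (8) give $\Phi_k\le8\Psi_k$.
- If $2^{-m}<3\theta\le1/2$, let $m'<m$ be the largest odd integer with $3\theta\le2^{-m'}$. Then $\theta^{-1}<12\cdot2^{m'}$, so $\theta^{-1/m'}\le24$. Step 1 with $m'$ and (8) give $\Phi_k\le192m^2\theta^2\le192\Psi_k$.
- If $\theta>1/6$, the constant kernel and (8) give $\Phi_k\le\theta\le6\Psi_k$.

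**Step 4: the upper bound in Theorem 2.** Let $u_0$ maximize $u/\cosh u$. For small $\theta$, choose an odd $m$ within distance $1$ of $\log(1/\theta)/(2u_0)$.

Let $s_2,\dots,s_m\to0$ with $q$ fixed. Then $F_i\to(-1)^{i-1}$, and Lemma 3 gives
$$v_k(f)\to\theta q^{m-1}\big(m+(m-1)q\big),\qquad\|f\|_1\to\varrho(q):=\theta q^{-m}(mq+m-1).$$
The function $\varrho$ tends to infinity at $0$, and $\varrho(1)=(2m-1)\theta$ is small. We can therefore choose $q\in(0,1)$ with $\varrho(q)=1-1/m$. Taking $m$-th roots shows that $q\to e^{-2u_0}$ as $\theta\to0$. Hence
$$\Phi_{(m+1)/2}(\theta)\le\frac{\theta^2}{\varrho(q)}\big(m+(m-1)q\big)\Big(m+\frac{m-1}q\Big)=(4+o(1))\,\theta^2m^2\cosh^2u_0 .$$
The last expression is $(\tau^{-2}+o(1))\,\theta^2\log^2(1/\theta)$. ∎

## Appendix D. Lower bounds that do not involve the index

In the last two appendices, $\theta=\theta_k>0$ is simple, $r=r_k$ and $v=v_k(f)$. The Cauchy–Schwarz inequality gives
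$$\theta^2=\Big(\iint r(x)r(y)f(x,y)\,dx\,dy\Big)^2\le v\,\|f\|_1. \tag{9}$$

**Step 1: proof of Theorem 3.** We have $\|f\|_1=\langle1,L_f1\rangle\le\theta_1$, so (9) settles the case $k=1$. If $f$ is positive semidefinite, then
$$v\ge\big\langle r|r|,L_f(r|r|)\big\rangle\ge\theta\,\langle r|r|,r\rangle^2=\theta\Big(\int|r|^3\Big)^2\ge\theta.$$
The first inequality uses $f\ge0$ and the last uses $\|r\|=1$. For sharpness, start with the constant kernel $\theta$ and apply Step 2 of Appendix C a total of $k-1$ times. ∎

**Step 2: logarithmic levels.** From now on $\|f\|_1\le1$. For $\nu>0$, define the *level* of a point $x$, and a symmetric measure $\kappa$ on $[0,1]^2$, by
$$\ell(x)=\log\frac{|r(x)|}{\sqrt\nu},\qquad d\kappa=\frac{r(x)^2r(y)^2+\nu^2}{\theta\nu}\,f(x,y)\,dx\,dy .$$
Where $r$ vanishes, the level is $-\infty$ and the integrands involving it are read as zero. The mass of $\kappa$ is at most $(v+\nu^2)/(\theta\nu)$, and
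$$\theta^{-1}|r(x)r(y)|f(x,y)\,dx\,dy=\frac{d\kappa}{2\cosh(\ell(x)+\ell(y))}\le e^{-|\ell(x)+\ell(y)|}\,d\kappa. \tag{10}$$

**Lemma 4.** For every $\nu>0$,
$$v+\nu^2\ge\frac{2\theta\nu}{\tau}\log\frac1\nu .$$

*Proof.* The equation $L_fr=\theta r$ and Jensen's inequality give
$$\theta^{-1}\iint\big(\ell(x)+\ell(y)\big)r(x)r(y)f(x,y)\,dx\,dy=\int r^2\log r^2+\log\frac1\nu\ge\log\frac1\nu.$$
By (10), the left side is at most $\tau/2$ times the mass of $\kappa$. ∎

Take $\nu=\theta\log(1/\theta)/\tau$. Then $\log(1/\nu)\sim\log(1/\theta)$ as $\theta\to0$. Lemma 4 gives $v\ge(\tau^{-2}-o(1))\,\theta^2\log^2(1/\theta)$, uniformly in $k$ and $f$. This completes the proof of Theorem 2. ∎

## Appendix E. Proof of the lower bound in Theorem 1

Theorem 3 covers $k=1$, so let $k\ge2$ and $m=2k-1$. We use the levels of Appendix D with $\nu=\sqrt v$, and set
$$K=\frac{2\sqrt v}\theta,\qquad H=\frac12\log\frac1\nu=\frac12\log\frac2{K\theta}.$$
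Then $|r|=e^{\ell-H}$, the mass of $\kappa$ is at most $K$, and $K\ge2$ by (9). Our task is to bound $K$ from below.

Consider the symmetric bilinear form
$$Q(g,g')=\langle g,g'\rangle-\theta^{-1}\langle g,L_fg'\rangle.$$
It satisfies $Q(r,\cdot)=0$. Only $k-1$ eigenvalues of $L_f$ exceed $\theta$, so
$$Q\text{ is not negative definite on any subspace of dimension }k. \tag{11}$$

The proof has five steps. We estimate $Q$ on truncations of $r$, choose $m$ truncation levels, find $k-1$ negative directions, obtain a contradiction from $f\ge0$, and solve the resulting inequality for $K$.

### Step 1: Truncations

For real $a$ and $z\ge0$, define
$$R_a=r\,\mathbf 1_{\{\ell<a\}},\qquad w(z)=\int e^{-\left||\ell(x)|-z\right|}\,d\kappa(x,y).$$
Then $\|R_a\|\le e^{a-H}$ and $w(z)\le K$. If the points $z_i$ are at least $1$ apart, summing a geometric series under the integral gives
$$\sum_iw(z_i)\le4K. \tag{12}$$

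**Lemma 5.** Let $w_{ab}=\min\{w(|a|),w(|b|)\}$. Then
$$\begin{aligned}|Q(R_a,R_b)|&\le e^{-|a+b|}w_{ab}+e^{a+b-2H}&&\text{if }a+b<0,\\ |Q(R_a,R_b)-1|&\le e^{-|a+b|}w_{ab}+e^{2\max(a,b)-2H}&&\text{if }a+b>0.\end{aligned}$$

*Proof.* Suppose $a+b<0$. On the set where $\ell(x)<a$ and $\ell(y)<b$,
$$e^{-|\ell(x)+\ell(y)|}\le e^{-|a+b|}e^{-|\ell(x)-a|}\le e^{-|a+b|}e^{-\left||\ell(x)|-|a|\right|}. \tag{13}$$
By (10) and symmetry, $\theta^{-1}|\langle R_a,L_fR_b\rangle|\le e^{-|a+b|}w_{ab}$. Also $|\langle R_a,R_b\rangle|\le e^{a+b-2H}$.

Suppose $a+b>0$. Since $Q(r,\cdot)=0$, we have $Q(R_a,R_b)=Q(r-R_a,r-R_b)$. Inequality (13) now holds on the set where $\ell(x)\ge a$ and $\ell(y)\ge b$, which bounds the term containing $L_f$ as before. Finally, $\langle r-R_a,r-R_b\rangle=1-\|R_{\max(a,b)}\|^2$. ∎

### Step 2: Choice of the levels

Let $\varepsilon=1/100$ and $h=\log(K/\varepsilon)$. Define
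$$z_0=\frac h2,\qquad z_1=\frac{3h}2,\qquad z_{i+1}=z_i+\log\frac{1+w(z_i)}\varepsilon\quad(1\le i\le m-2).$$
Consecutive points are at least $\log100$ apart. By construction,
$$e^{-2z_i}w(z_i)\le\varepsilon,\qquad e^{-(z_j-z_i)}w(z_i)\le\varepsilon^{\,j-i}\quad(i<j). \tag{14}$$

**Proposition 1.** $H<z_{m-1}+\log(m/\varepsilon)$.

Steps 3 and 4 prove the proposition by contradiction. In those steps we assume that
$$e^{z_i-H}\le\varepsilon/m\qquad(0\le i\le m-1). \tag{15}$$
In particular, $H>0$.

### Step 3: A subspace with $k-1$ negative directions

Put $a_i=(-1)^iz_i$. The sum $a_i+a_j$ is positive when $\max(i,j)$ is even and negative otherwise. Moreover, $|a_i+a_j|\ge|z_i-z_j|$. Write
$$Q(R_{a_i},R_{a_j})=\mathbf 1_{\{\max(i,j)\text{ even}\}}+E_{ij}.$$
By Lemma 5, (14) and (15), each row of $E$ has absolute sum at most
$$\varepsilon+\frac{2\varepsilon}{1-\varepsilon}+\frac{\varepsilon^2}m\le4\varepsilon.$$
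Since $E$ is symmetric, $\|E\|\le4\varepsilon$.

We pass to the functions
$$X=R_{z_0},\qquad D_i=R_{z_{2i}}-R_{z_{2i-2}},\qquad T_i=R_{-z_{2i-1}}\qquad(1\le i\le k-1).$$
The matrix of this change has at most two nonzero entries, equal to $\pm1$, in each row and column. Its norm is therefore at most $2$. It follows that the Gram matrix of $(X,D,T)$ with respect to $Q$ is within $16\varepsilon$, in norm, of
$$\begin{pmatrix}1&0&0\\0&0&I_{k-1}\\0&I_{k-1}&0\end{pmatrix}. \tag{16}$$

We need a better bound for the block of the $T_i$. The spacing of the levels gives
$$\sum_{i=1}^{k-1}e^{-z_{2i-1}}\le2e^{-3h/2}. \tag{17}$$
Lemma 5 gives $|Q(T_i,T_j)|\le2Ke^{-z_{2i-1}-z_{2j-1}}$. This block therefore has norm at most $8Ke^{-3h}=8\varepsilon e^{-2h}$.

For $e^{-h}\le\gamma\le1$, let $G_\gamma$ be the Gram matrix, with respect to $Q$, of the $2k-2$ functions $\gamma D_i$ and $\gamma^{-1}T_i$. The preceding estimates show that
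$$\Big\|G_\gamma-\begin{pmatrix}0&I\\ I&0\end{pmatrix}\Big\|\le32\varepsilon<\frac12.$$
Thus $\|G_\gamma^{-1}\|\le2$, and $G_\gamma$ has exactly $k-1$ negative eigenvalues.

Let $\mathcal U$ be the span of the $D_i$ and $T_i$. The form $Q$ is nondegenerate on $\mathcal U$. By (11), it is nonnegative on the $Q$-orthogonal complement of $\mathcal U$. Let $\Pi$ be the projection onto this complement along $\mathcal U$. Then
$$|g|_*=Q(\Pi g,\Pi g)^{1/2}$$
is a continuous seminorm on $L^2[0,1]$ that does not depend on $\gamma$. For every $\gamma\in[e^{-h},1]$,
$$|g|_*^2=Q(g,g)-b_\gamma(g)^TG_\gamma^{-1}b_\gamma(g), \tag{18}$$
where the vector $b_\gamma(g)$ has the entries $\gamma Q(g,D_i)$ and $\gamma^{-1}Q(g,T_i)$. Taking $\gamma=1$ and using (16), we obtain
$$|X|_*^2\ge1-16\varepsilon-2(16\varepsilon)^2>\frac14. \tag{19}$$

### Step 4: Nonnegativity of the kernel

We contradict (19) by cutting $X$ into pieces of constant sign. For an integer $p\ge0$ and a choice of sign, let
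$$S=\{x:\ z_0-p-1\le\ell(x)<z_0-p,\ \ \pm r(x)>0\}.$$
Put $g_S=r\mathbf 1_S$ and $\kappa_S=\kappa(S\times[0,1])$. Then $X=\sum_Sg_S$ in $L^2$, and by (15),
$$\sum_S\|g_S\|\le2\sum_{p\ge0}e^{z_0-p-H}\le4\varepsilon,\qquad\sum_S\kappa_S\le K. \tag{20}$$
Since $f\ge0$ and $g_S$ has constant sign,
$$Q(g_S,g_S)\le\|g_S\|^2. \tag{21}$$

We apply (18) to $g_S$ with $\gamma=\max\{e^{-p},e^{-h}\}$.

The $D_i$ are restrictions of $r$ to disjoint subsets of $\{\ell\ge z_0\}$, a set that does not meet $S$. For $x\in S$ and $\ell(y)\ge z_0$, we have $\ell(x)+\ell(y)\ge h-p-1$. By (10),
$$\gamma\sum_i|Q(g_S,D_i)|\le\gamma\min\{1,e^{p+1-h}\}\,\kappa_S\le e^{1-h}\kappa_S.$$

For $x\in S$ and $\ell(y)<-z_{2i-1}$, we have $\ell(x)+\ell(y)\le h/2-p-z_{2i-1}$. Also $\|T_i\|\le e^{-z_{2i-1}}$. By (10) and (17),
$$\gamma^{-1}\sum_i|Q(g_S,T_i)|\le2\gamma^{-1}e^{-3h/2}\big(\|g_S\|+e^{h/2-p}\kappa_S\big)\le2\|g_S\|+2e^{-h}\kappa_S.$$

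Hence $\|b_\gamma(g_S)\|\le2\|g_S\|+5e^{-h}\kappa_S$. Now (18) and (21) give
$$|g_S|_*\le\|g_S\|+\sqrt2\,\|b_\gamma(g_S)\|\le4\|g_S\|+8e^{-h}\kappa_S.$$
Summing over $S$ and using (20), we find
$$|X|_*\le16\varepsilon+8e^{-h}K=24\varepsilon<\frac12.$$
This contradicts (19) and proves Proposition 1.

### Step 5: Solving for the variance

Let $\beta=1+12K/m$. By (12), the concavity of the logarithm and the inequality $m-2\ge m/3$,
$$z_{m-1}\le\frac32\log\frac K\varepsilon+(m-2)\log\frac\beta\varepsilon.$$
Proposition 1 then gives
$$\frac2{K\theta}=e^{2H}\le m^2K^3\beta^{2m-4}\varepsilon^{-2m-1}.$$
Since $K\le m\beta$, it follows that $\theta^{-1}\le m^6\beta^{2m}\varepsilon^{-2m-1}$. For $m\ge3$ we have $m^{3/m}\le3$ and $100^{1+1/(2m)}\le216$. Therefore
$$\theta^{-1/(2m)}\le700\,\beta. \tag{22}$$

*Case 1: $\theta^{-1/(2m)}\ge1400$.* Then $\beta\ge2$, so $\beta\le24K/m$. By (22), $K\ge m\,\theta^{-1/(2m)}/16800$. Thus
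$$v=\frac{K^2\theta^2}4\ge\frac{m^2\theta^{2-1/m}}{33600^2}\ge\frac{\Psi_k(\theta)}{33600^2}.$$

*Case 2: $\theta^{-1/(2m)}<1400$.* Then $\log(1/\theta)<15m$. Let $m'$ be the least positive odd integer with $15m'\ge\log(1/\theta)$. We have $m'\le m$ and $m'\le2+\log(1/\theta)$.

Lemma 4 with $\nu=\sqrt v$ reads $\log(2/(K\theta))\le\tau K/2$. It follows that
$$\log(1/\theta)\le\frac{\tau K}2+\log\frac K2\le K.$$
Since $K\ge2$, we get $m'\le2K$, and so
$$\Psi_k(\theta)\le(m')^2\theta^{2-1/m'}\le4e^{15}K^2\theta^2=16e^{15}v.$$

In both cases $v\ge C^{-1}\Psi_k(\theta)$ for a universal constant $C$. This completes the proof of Theorem 1. ∎

## References

[1] D. Ferguson and F. G. Meyer, Probability density estimation for sets of large graphs with respect to spectral information using stochastic block models, arXiv:2207.02168 (2022).

[2] A. Chakrabarty, S. Chakraborty and R. S. Hazra, Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs, *J. Stat. Phys.* 181 (2020); arXiv:1911.08244.

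[3] Z. Füredi and J. Komlós, The eigenvalues of random symmetric matrices, *Combinatorica* 1 (1981).

[4] M. Tang, The eigenvalues of stochastic blockmodel graphs, arXiv:1803.11551 (2018).

[5] M. Capitaine, C. Donati-Martin and D. Féral, Central limit theorems for eigenvalues of deformations of Wigner matrices, *Ann. Inst. Henri Poincaré Probab. Stat.* 48 (2012).

[6] S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis, On the power of edge independent graph models, arXiv:2111.00048 (2021).

[7] M. Fiedler, Eigenvectors of acyclic matrices, *Czechoslovak Math. J.* 25 (1975).

[8] W. P. Su, J. R. Schrieffer and A. J. Heeger, Solitons in polyacetylene, *Phys. Rev. Lett.* 42 (1979).

[9] J. Lei and A. Rinaldo, Consistency of spectral clustering in stochastic block models, *Ann. Statist.* 43 (2015).

[10] L. Erdős, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, *Adv. Math.* 229 (2012).

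[11] A. Chatterjee and J. Huang, Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs, arXiv:2401.01866 (2024).

[12] R. S. Hazra and G. Passuello, Spectrum of directed inhomogeneous random graphs, arXiv:2607.08696 (2026).

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press (2013).
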